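\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\cS{\mathcal{S}}
\def\KL{\mathrm{KL}}
\def\OPT{\mathrm{OPT}}
\def\Round{\mathrm{Round}}
\def\Cn{\|C\|_\infty}

\begin{document}
\title{A Complexity Dichotomy for the Sinkhorn and Greenkhorn Algorithms for Optimal Transport with Overlapping Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In optimal transport, the equicontinuity of the dual variables lowers the complexity bound of the Sinkhorn and Greenkhorn algorithms from order $\varepsilon^{-3}$ to order $\varepsilon^{-2}$. Both algorithms make sense for any family of prescribed marginals of a tensor on $[n]^d$, even if the marginals share variables. We determine the families for which the improvement is true. If the family is an acyclic hypergraph, then equicontinuity holds with constant one, and the Sinkhorn algorithm yields an $\varepsilon$-optimal plan after $O(\Cn^2\log n/\varepsilon^2)$ iterations. For every other family, equicontinuity fails by a factor exponential in $n$, and with the same parameters the worst-case number of iterations is $\Theta(\Cn^3\log n/\varepsilon^3)$. The lower bound holds for every order of the updates, with or without lifting of the marginals, and already for $n=O(\log(\Cn/\varepsilon))$. The Greenkhorn algorithm obeys the same dichotomy up to logarithmic factors.\\

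\noindent
\textbf{Keywords.} Optimal transport, Sinkhorn algorithm, Greenkhorn algorithm, overlapping marginals, acyclic hypergraph, complexity analysis
\end{abstract}

\section{Introduction}
Optimal transport (OT) asks for the cheapest joint distribution with given marginals. In the classical problem each marginal concerns one variable. Often the available information consists instead of the joint laws of several overlapping groups of variables. This is the case in the adjustment of contingency tables, for which Deming and Stephan \cite{DS} proposed iterative proportional fitting. It also occurs in robust portfolio optimization \cite{DLN} and in the multistochastic Monge--Kantorovich problem \cite{GKZ}.

A \emph{pattern} is a family $\cS=\{S_1,\dots,S_m\}$ of $m\ge2$ subsets of $[d]$ that cover $[d]$, none of which contains another. For a tensor $P$ on $[n]^d$, $n\geq 2$, let $P_S$ be its marginal on the variables in $S$. The \emph{targets} $a=(a_1,\dots,a_m)$ are always assumed to be the marginals on $S_1,\dots,S_m$ of some strictly positive probability tensor. Given a cost tensor $C\ge0$, we consider
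\begin{equation}\label{eq:LP}
\OPT=\min_{P\in\Pi(a)}\la C,P\ra,\qquad \Pi(a):=\{P\ge0:\ P_{S_i}=a_i\text{ for all }i\},
\end{equation}
and its entropic regularization
\begin{equation}\label{eq:ent}
\min_{P\in\Pi(a)}\la C,P\ra-\gamma H(P),\qquad H(P):=-\sum_xP(x)(\log P(x)-1).
\end{equation}
Classical OT corresponds to the pattern $\{1\},\{2\}$.

For classical OT, the Sinkhorn algorithm was popularized by Cuturi \cite{Cut}. Altschuler, Weed and Rigollet \cite{AWR} proved that both it and its greedy variant, Greenkhorn, reach accuracy $\varepsilon$ in $O(n^2\Cn^3\log n/\varepsilon^3)$ operations. The exponent was lowered from $3$ to $2$ in \cite{DGK,LHJ}, for versions that first lift the small entries of the targets. Luo, Yang and Wei \cite{LYW} showed that no lifting is needed. Their tool is an equicontinuity property: the optimal dual variables lie within $O(\Cn)$ of those for the zero cost, whatever the size of the problem and the targets.

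The iteration count behind the exponent $3$ works for every pattern. The argument behind the exponent $2$ uses the form of the constraints. This suggests a question: \emph{for which patterns does equicontinuity hold, and where it fails, is the exponent $3$ the truth?}

For disjoint marginals, the exponent $2$ is known for a greedy version of Sinkhorn \cite{LHCJ,KSP}. For general linear constraints, Peyr\'e \cite{Pey} obtains an $O(1/k)$ dual rate from a bound on the dual iterates, and Eckstein and Lakhal \cite{EL} obtain linear rates that depend on such a bound and on the geometry of the constraint spaces. These results leave open which patterns admit constants that are uniform in $n$ and in the targets. For the triangle $\{1,2\},\{2,3\},\{1,3\}$, Gladkov, Kolesnikov and Zimin \cite{GKZ} show that dual solutions can be taken bounded for product targets, but need not exist for general targets on infinite spaces. De Loera and Onn \cite{DO} show that the triangle can encode any bounded rational linear program, so its ill-conditioning is to be expected. Neither work bounds the number of iterations. The lower bounds we know of for the Sinkhorn algorithm concern matrices and are of order $1/\delta$ in the marginal error $\delta$ \cite{KK,He}. For a fixed matrix this order is the worst possible, even if the matrix has zeros \cite{Wang}.

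\textbf{Main contributions.}
We answer the question for all patterns. A pattern is \emph{acyclic} if its sets can be listed so that
\begin{equation}\label{eq:rip}
\text{for each $i\ge2$, the set }R_i:=S_i\cap(S_1\cup\dots\cup S_{i-1})\text{ is contained in some $S_j$ with $j<i$},
\end{equation}
and \emph{cyclic} otherwise. Disjoint sets and the edges of a tree form acyclic patterns, while the triangle is cyclic. The notion is classical. It characterizes the patterns for which pairwise consistent marginals always have a joint extension \cite{Vor,BFMY}. For zero cost, it makes iterative proportional fitting converge in one sweep \cite{Hab,Lau}. We show that it also decides the complexity for general costs. In the following summary, implicit constants depend only on the pattern.
\begin{itemize}
\item For an acyclic pattern, equicontinuity holds with constant one (Lemma~\ref{lem:equi}). From any initialization, the Sinkhorn algorithm run in the order \eqref{eq:rip} reaches marginal error $\delta$ in $O(\Cn/(\gamma\delta))$ iterations when $\gamma\le\Cn$. It solves \eqref{eq:LP} to accuracy $\varepsilon$ in $O(n^d\Cn^2\log n/\varepsilon^2)$ operations (Theorem~\ref{thm:sink}). Theorem~\ref{thm:green} gives the corresponding iteration bound for Greenkhorn.
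\item For every cyclic pattern, there are instances on which \emph{every} sequence of Sinkhorn or Greenkhorn updates needs $\Omega(\Cn/(\gamma\delta^2))$ steps (Theorem~\ref{thm:lower}). The cubic iteration bound of \cite{AWR} is then exact. Equicontinuity and rounding both fail by factors exponential in $n$ (Corollary~\ref{cor:equiv}).
\end{itemize}
In particular, no pattern has an intermediate exponent.

\textbf{Notation.}
For $x\in[n]^d$, we write $x_S$ for its restriction to $S$. A function of $x_S$ is also regarded as a function of $x$, and $P_\emptyset$ is the sum of the entries of $P$. Products, quotients, logarithms, absolute values and inequalities of tensors are entrywise, as are the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Let $\rho(s,t):=t-s+s\log(s/t)\ge0$ and $\KL(P\|Q):=\sum_x\rho(P(x),Q(x))$. For probability tensors, Pinsker's inequality gives $\|P-Q\|_1^2\le2\KL(P\|Q)$. Throughout,
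\[
K:=e^{-C/\gamma},\qquad L:=\max\{1,\Cn/\gamma\},\qquad E(P):=\sum_{i=1}^m\|P_{S_i}-a_i\|_1,\qquad 0<\delta\le1 .
\]

\section{Sinkhorn and Its Complexity}\label{sec:sink}
A \emph{product tensor} is a tensor $M(x)=\prod_iu_i(x_{S_i})$ with positive factors $u_i$. A \emph{scaling} is a tensor $KM$ with $M$ a product tensor. We use the following standard consequences of Lagrange duality (see also \cite{Csi}). Every scaling minimizes the objective of \eqref{eq:ent} among the nonnegative tensors with the same marginals on $S_1,\dots,S_m$. The set $\Pi(a)$ contains exactly one scaling $P^\star$, which is the solution of \eqref{eq:ent}. The dual problem
\begin{equation}\label{eq:dual}
\max_{f}\ h(f):=\sum_i\la f_i,a_i\ra-\gamma\sum_x\exp\Big[\frac1\gamma\Big(\sum_if_i(x_{S_i})-C(x)\Big)\Big]
\end{equation}
has the same value as \eqref{eq:ent}. Its solutions are the families $f_i=\gamma\log u_i$ with $K\prod_iu_i=P^\star$. For the scaling $P$ given by an arbitrary $f$, the dual gap equals $\gamma T(P)$, where
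\[
T(P):=\KL(P^\star\|P).
\]

For $Y\subseteq[n]^{S_i}$, the \emph{update} $(i,Y)$ multiplies $P(x)$ by $a_i(x_{S_i})/P_{S_i}(x_{S_i})$ whenever $x_{S_i}\in Y$. It maps a scaling $P$ to a scaling $P'$. Since $P^\star_{S_i}=a_i$, we have
\begin{equation}\label{eq:step}
T(P)-T(P')=\sum_{y\in Y}\rho\big(a_i(y),P_{S_i}(y)\big).
\end{equation}
The Sinkhorn algorithm (Algorithm~\ref{alg:sink}) updates whole marginals in turn. A \emph{sweep} consists of the $m$ iterations $i=1,\dots,m$.

\begin{algorithm}[ht!]
\caption{Sinkhorn \cite{DS,Cut}}\label{alg:sink}
\begin{algorithmic}
\STATE \textbf{Input:} targets $a$, accuracy $\delta$, a scaling $P^0$. Set $k\leftarrow0$.
\WHILE{$E(P^k)>\delta$}
\STATE $i\leftarrow1+(k\bmod m)$
\STATE $P^{k+1}\leftarrow P^k\,a_i/P^k_{S_i}$, \quad $k\leftarrow k+1$
\ENDWHILE
\STATE \textbf{Output:} $P^k$.
\end{algorithmic}
\end{algorithm}

The two \emph{standard initializations} are $P^0=K/\|K\|_1$, as in \cite{AWR}, and $P^0=K\prod_ia_i$, as in \cite{LYW}. We begin with four lemmas that are known or are routine adaptations of known results. Their proofs are in the appendix. The first two hold for every pattern.

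\begin{lemma}\label{lem:init}
Let $P^0=KM$ be a standard initialization. Then $\|P^0\|_1\le1$ and $T(P^0)\le L+2md\log n$. Moreover, $\la Z,\log M\ra\ge-2md\log n$ for every real tensor $Z$ with $Z_\emptyset=1$ and $Z_{S_i}\le2a_i$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:sweep}
If a sweep takes a scaling $P$ with $\|P\|_1=1$ to $P'$, then $T(P)-T(P')\ge E(P)^2/(2m^3)$.
\end{lemma}

\begin{remark}\label{rem:general}
These lemmas reproduce the analysis of \cite{AWR}. For any pattern, Algorithm~\ref{alg:sink} with a standard initialization stops within $1+2m^3(L+2md\log n)/\delta^2$ sweeps.
\end{remark}

\emph{From here to the end of Section~\ref{sec:green}, the pattern is acyclic and is listed as in \eqref{eq:rip}.} For a positive tensor $P$, define the \emph{conditionals}
\[
P_{[1]}:=P_{S_1},\qquad P_{[i]}:=P_{S_i}/P_{R_i}\quad(i\ge2).
\]
Each $P_{[i]}$ is a function of $x_{S_i}$ and is determined by $P_{S_i}$. In the same way, for a family $b$ of nonnegative tensors $b_i$ on $[n]^{S_i}$, put $b_{[1]}:=b_1$ and $b_{[i]}:=b_i/(b_i)_{R_i}$, with $0/0=0$. The third lemma is the junction tree factorization.

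\begin{lemma}[\cite{Vor,Lau}]\label{lem:tree}
\textup{(i)} Every product tensor $M$ satisfies $M=\prod_iM_{[i]}$. Multiplying $M$ by a positive function of $x_{S_j}$ does not change $M_{[i]}$ for $i>j$.

\textup{(ii)} If $b_i\ge0$ and $(b_i)_{S_i\cap S_j}=(b_j)_{S_i\cap S_j}$ for all $i,j$, then $\prod_ib_{[i]}$ has the marginals $b_1,\dots,b_m$.
\end{lemma}

Part (ii) lets us extend the rounding scheme of \cite{AWR}, with $\prod_ib_{[i]}$ in place of its rank-one correction. The fourth lemma bounds the resulting error.

\begin{algorithm}[ht!]
\caption{$\Round(P,a)$}\label{alg:round}
\begin{algorithmic}
\STATE \textbf{Input:} a tensor $P\ge0$, targets $a$. Set $P'\leftarrow P$.
\FOR{$i=1,\dots,m$}
\STATE multiply $P'$ by $a_i/P'_{S_i}$ wherever $P'_{S_i}>a_i$
\ENDFOR
\STATE $b_i\leftarrow a_i-P'_{S_i}$ for all $i$
\STATE \textbf{Output:} $P'+\prod_ib_{[i]}$.
\end{algorithmic}
\end{algorithm}

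\begin{lemma}\label{lem:round}
For $P\ge0$, the tensor $\widehat P=\Round(P,a)$ lies in $\Pi(a)$, and $\|\widehat P-P\|_1\le2E(P)$. If $P$ is a scaling with $E(P)\le1$, then
\[
\la C,\widehat P\ra\le\OPT+2\gamma d\log n+4\Cn E(P).
\]
\end{lemma}

For $0<\varepsilon\le\Cn$, the rounded output is therefore $\varepsilon$-optimal if we choose
\begin{equation}\label{eq:param}
\gamma=\frac{\varepsilon}{4d\log n},\qquad\delta=\frac{\varepsilon}{8\Cn}.
\end{equation}

We now turn to equicontinuity. With overlapping sets, a function of the shared variables can be moved from one dual variable to another, so the oscillation of a single $f_i$ carries no information. Lemma~\ref{lem:tree} provides a canonical choice of the factors, and for this choice the estimate is short.

\begin{lemma}[Equicontinuity]\label{lem:equi}
Every scaling $P=KM$ satisfies
\[
\|\log M_{[i]}-\log P_{[i]}\|_\infty\le\Cn/\gamma\qquad\text{for all }i.
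\]
In particular, \eqref{eq:dual} has a solution with $\|f_i-\gamma\log a_{[i]}\|_\infty\le\Cn$ for all $i$.
\end{lemma}
\begin{proof}
We have $e^{-\Cn/\gamma}M\le P\le M$, and these inequalities pass to marginals. Hence $\log(M_S/P_S)$ takes values in $[0,\Cn/\gamma]$ for every $S$. The function $\log(M_{[i]}/P_{[i]})$ is one such function if $i=1$, and the difference of two if $i\geq2$. For the last claim, write $P^\star=KM$ and take $f_i=\gamma\log M_{[i]}$. This is a dual solution by Lemma~\ref{lem:tree}(i).
\end{proof}

\begin{remark}
By Lemma~\ref{lem:tree}(ii), the family $\gamma\log a_{[i]}$ solves the dual problem for zero cost. For two marginals $a_{[i]}=a_i$, and the last claim is the bound of \cite{LYW} on the optimal dual variables, with constant $1$ in place of $2$.
\end{remark}

In \cite{LYW} the dual iterates are also confined near $\gamma\log a_i$, by arguments that use the two-marginal structure. We avoid bounding the iterates. Each scaling solves the regularized problem for its own marginals, a viewpoint also used in \cite{EN}. We can therefore apply Lemma~\ref{lem:equi} along the segment that joins those marginals to the targets. For a positive probability tensor $P$, put
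\[
I_i(P):=\big\la a_i,\log(a_{[i]}/P_{[i]})\big\ra .
\]
This equals $\KL(a_i\|P_{S_i})$ for $i=1$, and $\KL(a_i\|P_{S_i})-\KL((a_i)_{R_i}\|P_{R_i})$ for $i\ge2$. In both cases,
\begin{equation}\label{eq:chain}
I_i(P)\le\KL(a_i\|P_{S_i}).
\end{equation}

\begin{lemma}\label{lem:gap}
Every scaling $P$ with $\|P\|_1=1$ satisfies
\[
T(P)\le\sum_iI_i(P)+2L\,E(P).
\]
\end{lemma}
\begin{proof}
For $s\in[0,1]$, let $B^s=(1-s)P+sP^\star$, and let $Q^s$ be the scaling with the same marginals on $S_1,\dots,S_m$ as $B^s$. Then $Q^0=P$ and $Q^1=P^\star$. Apply Lemmas~\ref{lem:tree}(i) and~\ref{lem:equi} to both $Q^s$ and $P$. This gives
\[
\log\frac{Q^s}{P}=\sum_i\Big(\log\frac{B^s_{[i]}}{P_{[i]}}+\phi_i^s\Big),
\]
where $\phi_i^s$ is a function of $x_{S_i}$ with $\|\phi^s_i\|_\infty\le2L$.

Let $g(s)=\KL(Q^s\|P)$ and $r<s$. The function $\KL(\cdot\|P)$ is convex with gradient $\log(\cdot/P)$, and $(Q^s-Q^r)_{S_i}=(s-r)(a_i-P_{S_i})$. Therefore
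\begin{equation}\label{eq:incr}
g(s)-g(r)\le\Big\la\log\frac{Q^s}{P},\,Q^s-Q^r\Big\ra\le(s-r)\big(\psi(s)+2L\,E(P)\big),
\end{equation}
where
\[
\psi(s):=\sum_i\Big\la\log\frac{B^s_{[i]}}{P_{[i]}},\,a_i-P_{S_i}\Big\ra
=\frac{d}{ds}\Big[\sum_{i\ge1}\KL(B^s_{S_i}\|P_{S_i})-\sum_{i\ge2}\KL(B^s_{R_i}\|P_{R_i})\Big].
\]
The function $\psi$ is continuous on $[0,1]$, and its integral is $\sum_iI_i(P)$. Sum \eqref{eq:incr} over a partition of $[0,1]$ and let the mesh tend to zero. Since $g(0)=0$ and $g(1)=T(P)$, the claim follows.
\end{proof}

The next lemma shows that a single sweep removes the first term of this bound.

\begin{lemma}\label{lem:after}
If a sweep takes a scaling $P$ with $\|P\|_1=1$ to $P'$, then $T(P')\le4L\,E(P)$.
\end{lemma}
\begin{proof}
Let $P=P^0,P^1,\dots,P^m=P'$ be the iterates of the sweep, and write $P^j=KM^j$. All of them are probability tensors. The first $i-1$ updates involve only $S_1,\dots,S_{i-1}$, so $M^{i-1}_{[i]}=M^0_{[i]}$ by Lemma~\ref{lem:tree}(i). By Lemma~\ref{lem:equi}, the function $w_i:=\log(P^{i-1}_{[i]}/P_{[i]})$ then satisfies $\|w_i\|_\infty\le2L$.

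We have $w_1=0$. For $i\ge2$, the entries of $P_{S_i}e^{w_i}=P_{R_i}P^{i-1}_{[i]}$ on $[n]^{S_i}$ sum to one. So in all cases $\la P_{S_i},w_i\ra\le\la P_{S_i},e^{w_i}-1\ra=0$. It follows that
\[
I_i(P)-I_i(P^{i-1})=\la a_i,w_i\ra\le\la a_i-P_{S_i},w_i\ra\le2L\|a_i-P_{S_i}\|_1 .
\]
Combining this with Lemma~\ref{lem:gap}, \eqref{eq:chain} and \eqref{eq:step}, we obtain
\[
T(P)\le\sum_i\KL(a_i\|P^{i-1}_{S_i})+4L\,E(P)=T(P)-T(P')+4L\,E(P).\qedhere
\]
\end{proof}

The rest is the two-phase count of \cite{DGK,LYW}.

\begin{theorem}\label{thm:sink}
Let the pattern be acyclic and listed as in \eqref{eq:rip}. From any scaling $P^0$, Algorithm~\ref{alg:sink} stops within $24m^3L/\delta+3$ sweeps. With the parameters \eqref{eq:param}, it yields after rounding an $\varepsilon$-optimal solution of \eqref{eq:LP} in
\[
O\Big(\frac{m^4d\,n^d\,\Cn^2\log n}{\varepsilon^2}\Big)
\]
arithmetic operations.
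\end{theorem}
\begin{proof}
Let $T_t$ and $E_t$ be the values of $T$ and $E$ after $t$ sweeps. Until the algorithm stops, $T_t>0$. For $t\ge1$ the iterate is a probability tensor, so Lemmas~\ref{lem:sweep} and~\ref{lem:after} give
\[
T_t-T_{t+1}\ge\frac{E_t^2}{2m^3}\ge\frac{T_{t+1}^2}{32m^3L^2},\qquad T_{t+1}\le4LE_t\le8mL .
\]
Let $t\ge2$. If $T_t\le2T_{t+1}$, the first inequality yields
\[
\frac1{T_{t+1}}-\frac1{T_t}\ge\frac1{64m^3L^2}.
\]
If $T_t>2T_{t+1}$, the left side exceeds $1/T_t\ge1/(8mL)$, so the same bound holds. Hence $T_{t_0}\le4L\delta$ for $t_0=2+\lceil16m^3L/\delta\rceil$. Each later sweep that starts with $E_t>\delta$ lowers $T$ by more than $\delta^2/(2m^3)$, so there are fewer than $8m^3L/\delta$ of them. This proves the first claim.

A sweep and the rounding each cost $O(mn^d)$ operations. Under \eqref{eq:param} we have $L/\delta=32d\Cn^2\log n/\varepsilon^2$, and Lemma~\ref{lem:round} completes the proof.
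\end{proof}

\begin{remark}\label{rem:tight}
The order $L/\delta$ is attained for every acyclic pattern, by a $2\times2$ example in the spirit of \cite{KK}. Choose $j\in S_m\setminus R_m$ and $j'\notin S_m$. No set of the pattern contains both. Let $n$ be even, let $\delta\le1/4$ and $\gamma\le\Cn$, and split $[n]$ into two halves. Take the targets from a product distribution in which $x_j$ and $x_{j'}$ fall in the first half with probabilities $\frac12+\delta$ and $\frac12-\delta$, uniformly within each half, and the other variables are uniform. Let the cost be $\Cn$ if $x_j$ and $x_{j'}$ lie in different halves, and $0$ otherwise.

From a standard initialization, the algorithm then rescales the rows, the columns or the total mass of the $2\times2$ matrix $p_{rs}=u_rv_se^{-L|r-s|}$ that records the halves. Put $\tau=\log\frac{1+2\delta}{1-2\delta}\le5\delta$. A row update sets
\[
\frac{u_1}{u_2}=e^\tau\,\frac{e^{-L}v_1+v_2}{v_1+e^{-L}v_2}\le e^\tau\max\Big\{1,\frac{v_2}{v_1}\Big\},
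\]
and a column update is symmetric. So $\max\{1,u_1/u_2,v_2/v_1\}\le e^{(k+m)\tau}$ after $k$ iterations, which gives $p_{12}\le e^{-L+(k+m)\tau}$. Termination requires $p_{12}-p_{21}\ge\delta$. Thus $k\ge(L-\log\frac1\delta)/(5\delta)-m$.
\end{remark}

\section{Greenkhorn and Its Complexity}\label{sec:green}
The Greenkhorn algorithm (Algorithm~\ref{alg:green}) corrects one entry of one marginal at a time. There are $N:=\sum_in^{|S_i|}$ such entries. The algorithm does not depend on how the pattern is listed.

\begin{algorithm}[ht!]
\caption{Greenkhorn \cite{AWR}}\label{alg:green}
\begin{algorithmic}
\STATE \textbf{Input:} targets $a$, accuracy $\delta$, a scaling $P^0$. Set $k\leftarrow0$.
\WHILE{$E(P^k)>\delta$}
\STATE choose $(i,y)$ that maximizes $\rho(a_i(y),P^k_{S_i}(y))$
\STATE obtain $P^{k+1}$ from $P^k$ by the update $(i,\{y\})$, \quad $k\leftarrow k+1$
\ENDWHILE
\STATE \textbf{Output:} $P^k$.
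\end{algorithmic}
\end{algorithm}

Let $G(P):=\sum_i\KL(a_i\|P_{S_i})$. By \eqref{eq:step}, an iteration lowers $T$ by at least $G(P^k)/N$. Lemma~\ref{lem:gap} does not refer to the history of the iterates, so we only have to account for their total mass, which need not be one.

\begin{lemma}\label{lem:mass}
Every scaling $P$ satisfies $T(P)\le G(P)+2L\sqrt{2mG(P)}$. If $G(P)\le\delta^2/(16m)$, then $E(P)\le\delta$.
\end{lemma}
\begin{proof}
Let $s=\|P\|_1$. The tensor $\bar P=P/s$ is again a scaling, and
\[
T(P)=T(\bar P)+\rho(1,s),\qquad G(P)=G(\bar P)+m\rho(1,s).
\]
Pinsker's inequality gives $E(\bar P)\le\sqrt{2mG(\bar P)}$. The first claim now follows from Lemma~\ref{lem:gap} and \eqref{eq:chain}, applied to $\bar P$.

If $G(P)\le\delta^2/(16m)$, then $\rho(1,s)\le1/64$, which forces $s\le2$. On $(0,2]$ we have $\rho(1,s)\ge(s-1)^2/4$. Hence
\[
E(P)\le E(\bar P)+m|s-1|\le(\sqrt2+2)\sqrt{mG(P)}\le\delta.\qedhere
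\]
\end{proof}

\begin{theorem}\label{thm:green}
Let the pattern be acyclic. From any scaling $P^0$, Algorithm~\ref{alg:green} stops within
\[
\frac{48\,mNL}{\delta}+2N\log\big(1+T(P^0)\big)+2
\]
iterations.
\end{theorem}
\begin{proof}
Write $T_k=T(P^k)$. Lemma~\ref{lem:mass} gives
\[
T_k-T_{k+1}\ge\frac{G(P^k)}N\ge\frac1N\min\Big\{\frac{T_k}2,\ \frac{T_k^2}{32mL^2}\Big\}.
\]
While $T_k>16mL^2$, we have $T_{k+1}\le(1-\frac1{2N})T_k$. This lasts at most $\lceil2N\log(1+T_0)\rceil$ iterations. From then on $1/T_{k+1}-1/T_k\ge1/(32mNL^2)$, so $T_k\le2L\delta$ after another $\lceil16mNL/\delta\rceil$ iterations. Finally, each iteration with $E(P^k)>\delta$ lowers $T$ by more than $\delta^2/(16mN)$. So fewer than $32mNL/\delta$ iterations remain.
\end{proof}

\begin{remark}
For classical OT, $N=2n$ and an iteration costs $O(n)$. By Lemma~\ref{lem:init}, the complexity is $O(n^2\Cn^2\log n/\varepsilon^2)$ for both standard initializations. The analysis in \cite{LYW} covers only the second. The proof above also applies, with $N$ replaced by $m$, to the greedy Sinkhorn algorithm that updates the whole marginal with the largest $\KL(a_i\|P_{S_i})$.
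\end{remark}

\section{Cyclic Patterns and Their Complexity}\label{sec:lower}
We now show that Remark~\ref{rem:general} cannot be improved for any cyclic pattern. The idea is to find a perturbation that moves one entry of a plan by a constant, while it changes each marginal entry by only a tiny fraction. For $\Omega\subseteq[n]^d$, write $\Omega_S=\{x_S:x\in\Omega\}$.

\begin{definition}[Amplifier]
Let $\kappa\ge1\ge\theta>0$. A $(\kappa,\theta)$-amplifier for $\cS$ consists of a real tensor $D$ with support $\Omega$, a tensor $B\ge0$ supported in $\Omega$, and a cell $q\in\Omega$, such that:
\begin{itemize}
\item[\textup{(A1)}] $D(q)=-1$, $B(q)=0$, $D_\emptyset=0$, and $\|D\|_1+\|B\|_1\le\kappa$;
\item[\textup{(A2)}] $|D_S|\le\theta B_S$ for all $S\in\cS$;
\item[\textup{(A3)}] if $x_S\in\Omega_S$ for all $S\in\cS$, then $x\in\Omega$;
\item[\textup{(A4)}] $|F(q)|\le\frac\kappa\theta\sum_{S\in\cS}\|F_S\|_1$ for every real tensor $F$ supported in $\Omega$.
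\end{itemize}
\end{definition}

Let $\lambda=(\sqrt5-1)/2$, so that $\lambda+\lambda^2=1$. We first encode the Fibonacci recursion in the marginals of the triangle.

\begin{lemma}\label{lem:triangle}
For $\ell\ge2$ and $n\ge3\ell$, the pattern $\{1,2\},\{2,3\},\{1,3\}$ has a $(64,\lambda^{\ell-1})$-amplifier.
\end{lemma}
\begin{proof}
Consider a directed multigraph on the vertices $0,\dots,\ell$. For each $j\in[\ell]$, it has two arcs $\alpha_j^+,\alpha_j^-$ from $j-1$ to $j$, and one arc $\beta_j$ from $j$ to $\max\{j-3,0\}$. For $j\in[\ell]$ and a sign $s$, let $z_j^s$ be the directed cycle
\[
\alpha_{j-2}^{-s},\quad\alpha_{j-1}^{-s},\quad\alpha_j^{s},\quad\beta_j,
\]
where arcs with index at most $0$ are omitted. Let $\Omega$ be the set of triples $(v,e,z)$ in which $z$ is one of these cycles, $e$ is an arc of $z$, and $v$ is an endpoint of $e$. There are $\ell+1$ vertices, $3\ell$ arcs and $2\ell$ such cycles, so we may regard $\Omega$ as a subset of $[n]^3$. Membership in $\Omega$ is decided by the pairs $(v,e)$ and $(e,z)$, which gives (A3).

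Put $\sigma(v,e)=1$ if $v$ is the head of $e$, and $\sigma(v,e)=-1$ if it is the tail. On $\Omega$, define
\[
D(v,e,z_j^s)=s\,\lambda^{j-1}\sigma(v,e),\qquad B(v,e,z_j^s)=\mathbf 1\{j=\ell\},\qquad q=(1,\alpha_1^-,z_1^-).
\]
An arc has one head and one tail, so $D_{\{2,3\}}=0$. A vertex of a cycle has one incoming and one outgoing arc in it, so $D_{\{1,3\}}=0$. Each cycle contributes at most $8$ cells, so $\|D\|_1+\|B\|_1\le16/(1-\lambda)+16<64$. This proves (A1).

For (A2) it remains to compute $D_{\{1,2\}}$. The arc $\beta_j$ lies in $z_j^+$ and $z_j^-$, whose contributions cancel. The arc $\alpha_j^s$ lies in $z_j^s$, $z_{j+1}^{-s}$ and $z_{j+2}^{-s}$, as far as these exist. For an endpoint $v$ of $\alpha_j^s$, we thus have
\[
|D_{\{1,2\}}(v,\alpha_j^s)|=
\begin{cases}
\lambda^{j-1}(1-\lambda-\lambda^2)=0,&j\le\ell-2,\\
\lambda^{\ell-2}(1-\lambda)=\lambda^\ell,&j=\ell-1,\\
\lambda^{\ell-1},&j=\ell .
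\end{cases}
\]
In the last two cases the arc lies in $z_\ell^+$ or $z_\ell^-$, so $B_{\{1,2\}}(v,\alpha_j^s)=1$. This proves (A2).

For (A4), let $F$ be supported in $\Omega$, and let $r$ be the sum of the $\ell_1$-norms of its three marginals. Put $t_j^s=F(j,\alpha_j^s,z_j^s)$, and $t_j^s=0$ for $j>\ell$. List the cells of a cycle $z$ in the order in which they are met along $z$. The values of $F$ at two consecutive cells add up to an entry of $F_{\{2,3\}}(\cdot,z)$ or of $F_{\{1,3\}}(\cdot,z)$, and different positions in the list give different entries. Hence, for $z=z_j^s$,
\[
|F(v,e,z)|\le|t_j^s|+\|F_{\{2,3\}}(\cdot,z)\|_1+\|F_{\{1,3\}}(\cdot,z)\|_1 .
\]
Apply this to the last two terms of the identity
\[
F_{\{1,2\}}(j,\alpha_j^s)=t_j^s+F(j,\alpha_j^s,z_{j+1}^{-s})+F(j,\alpha_j^s,z_{j+2}^{-s}),
\]
in which terms with cycle index above $\ell$ are absent. We obtain $|t_j^s|\le|t_{j+1}^{-s}|+|t_{j+2}^{-s}|+r$. So the numbers $\mu_j=r+\max_s|t_j^s|$ satisfy $\mu_j\le\mu_{j+1}+\mu_{j+2}$ and $\mu_{\ell+1}=\mu_{\ell+2}=r$. Downward induction gives $\mu_j\le r\lambda^{j-\ell-2}$. In particular, $|F(q)|\le\mu_1\le3r/\lambda^{\ell-1}$.
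\end{proof}

To pass to a general pattern we use the following structure theorem. Atserias and Kolaitis \cite{AK} use it in a similar way to prove a dichotomy for a consistency problem in databases.

\begin{lemma}[{\cite[Theorem 3.4]{BFMY}, \cite{BB}, \cite[Lemma 3]{AK}}]\label{lem:structure}
If $\cS$ is cyclic, then there is a set $W\subseteq[d]$, identified with $[p]$, such that the inclusion-maximal sets among $S_1\cap W,\dots,S_m\cap W$ form one of the patterns
\[
\mathcal C_p=\big\{\{1,2\},\{2,3\},\dots,\{p,1\}\big\}\quad(p\ge4),\qquad
\mathcal H_p=\big\{[p]\setminus\{j\}:j\in[p]\big\}\quad(p\ge3).
\]
\end{lemma}

\begin{lemma}\label{lem:amp}
For $\ell\ge2$ and $n\ge3\ell$, every cyclic pattern on $[d]$ has a $(2^{d+3},\lambda^{\ell-1})$-amplifier.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:triangle} covers $\mathcal H_3$. For $\mathcal C_p$, transport that amplifier by the map $(v,e,z)\mapsto(v,e,z,\dots,z)$. The marginals on $\{1,2\}$, $\{2,3\}$ and $\{p,1\}$ are the three old marginals. On each remaining pair, the marginal of $D$ vanishes because $D_{\{3\}}=0$, and the projection of $\Omega$ lies on the diagonal. Properties (A1)--(A4) follow.

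Next, given a $(\kappa,\theta)$-amplifier for $\mathcal H_p$, define on $\Omega\times\{1,2\}$
\[
D'(x,1)=-D'(x,2)=D(x),\qquad B'(x,1)=B'(x,2)=B(x),\qquad q'=(q,1).
\]
The sets of $\mathcal H_{p+1}$ are $[p]$ and $S\cup\{p+1\}$ for $S\in\mathcal H_p$. We have $D'_{[p]}=0$, and (A1)--(A3) hold with $2\kappa$ in place of $\kappa$. For (A4), let $F^\pm=F(\cdot,1)\pm F(\cdot,2)$. Since $F^+=F_{[p]}$, applying (A4) to $F^-$ gives
\[
2|F(q')|\le|F^+(q)|+|F^-(q)|\le\|F_{[p]}\|_1+\frac\kappa\theta\sum_{S\in\mathcal H_p}\|F_{S\cup\{p+1\}}\|_1 .
\]
By induction, $\mathcal H_p$ has a $(2^{p+3},\lambda^{\ell-1})$-amplifier.

Finally, let $W$ be as in Lemma~\ref{lem:structure}. Take the amplifier on $W$, and fix all variables outside $W$ at the value $1$. A marginal on $S\in\cS$ is then the marginal on $S\cap W$. Property (A2) passes from the maximal sets to their subsets by summation. Property (A4) persists because its right side only gains terms. Property (A3) persists because every variable outside $W$ lies in some set of $\cS$.
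\end{proof}

We can now define the hard instance. For the rest of this section, unless stated otherwise, $\cS$ is cyclic and
\begin{equation}\label{eq:regime}
\kappa=2^{d+3},\qquad\Gamma=40m^2\kappa^2,\qquad\delta\le1/\Gamma,\qquad n\ge7\log(1/\delta),\qquad L\ge24\kappa md\log n .
\end{equation}
Let $\ell$ be the largest integer with $\theta:=\lambda^{\ell-1}\ge24m^2\kappa^2\delta$. Then $\ell\ge2$ and $\theta\le\Gamma\delta$. Also $\lambda^\ell\ge\delta$, so $3\ell\le n$. Take the amplifier of Lemma~\ref{lem:amp}. Let $U$ be the uniform probability tensor and $\mathbf 1_q$ the indicator of $q$. Fix any $\eta\in(0,\delta]$, and put
\begin{equation}\label{eq:instance}
A^\circ=\frac{|D|+B-\frac12\mathbf 1_q}{\omega},\qquad A=(1-\eta)A^\circ+\eta U,\qquad a_i=A_{S_i},\qquad C=\Cn\mathbf 1_q .
\end{equation}
Here $\omega\le\kappa$ is chosen so that $A^\circ$ is a probability tensor. Only the cell $q$ has positive cost. The next lemma shows that even an approximately feasible plan cannot avoid it.

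\begin{lemma}\label{lem:rigid}
If $P\ge0$ and $E(P)\le\delta$, then $P(q)\ge1/(4\kappa)$.
\end{lemma}
\begin{proof}
We have $r:=\sum_S\|P_S-A^\circ_S\|_1\le\delta+2m\eta\le(2m+1)\delta$. By (A3), each cell outside $\Omega$ projects to a zero of some $A^\circ_S$. So $P$ has mass at most $r$ outside $\Omega$. The tensor $F=P\mathbf 1_\Omega-A^\circ$ therefore satisfies $\sum_S\|F_S\|_1\le(m+1)r\le6m^2\delta$. By (A4), $|F(q)|\le6m^2\kappa\delta/\theta\le1/(4\kappa)$. Since $A^\circ(q)=1/(2\omega)\ge1/(2\kappa)$, the claim follows.
\end{proof}

To show that $q$ gains mass slowly, we test the iterates against a tensor with one negative entry,
\[
Z:=A+\frac{1-\eta}{\omega}D .
\]
We have $Z(q)=-\frac{1-\eta}{2\omega}+\eta n^{-d}$ and $\eta\le1/(8\kappa)$. Together with (A1) and (A2), this gives
\begin{equation}\label{eq:Z}
Z_\emptyset=1,\qquad Z(x)\ge0\ \ (x\ne q),\qquad\zeta:=-Z(q)\ge\frac1{4\kappa},\qquad|Z_{S_i}-a_i|\le\theta a_i .
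\end{equation}
In particular, the marginals $Z_{S_i}$ are nonnegative, and they are all that an update can see.

\begin{theorem}\label{thm:lower}
Let the pattern be cyclic, assume \eqref{eq:regime}, and consider the instance \eqref{eq:instance}. Let $P^k$ be obtained from a standard initialization by any $k$ updates $(i,Y)$. If $E(P^k)\le\delta$, then
\[
k\ge\frac{1}{8\kappa\Gamma^2}\cdot\frac{L}{\delta^2}.
\]
Consequently, with the parameters \eqref{eq:param}, the worst-case number of iterations of Algorithm~\ref{alg:sink} from a standard initialization is
\[
\Theta\Big(\frac{\Cn^3\log n}{\varepsilon^3}\Big)
\]
for all $\varepsilon\le\Cn/\Gamma$ and $n\ge7\log(8\Cn/\varepsilon)$. The implicit constants depend only on $m$ and $d$.
\end{theorem}
\begin{proof}
Define $\Phi(P):=\la Z,\log P\ra-\|P\|_1$. Suppose that the update $(i,Y)$ takes $P$ to $P'$, and write $z=Z_{S_i}\ge0$ and $p=P_{S_i}$. Then
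\[
\Phi(P')-\Phi(P)=\sum_{y\in Y}\Big(z(y)\log\frac{a_i(y)}{p(y)}-a_i(y)+p(y)\Big)
=\sum_{y\in Y}\Big(\rho\big(z(y),p(y)\big)-\rho\big(z(y),a_i(y)\big)\Big).
\]
Since $0\le\rho(s,t)\le(s-t)^2/t$, the last property in \eqref{eq:Z} shows that this is at least $-\theta^2$. Hence
\[
\Phi(P^0)-\Phi(P^k)\le k\theta^2 .
\]
At the start, $\la Z,\log K\ra=\zeta L$, so Lemma~\ref{lem:init} gives
\[
\Phi(P^0)\ge\zeta L-2md\log n-1 .
\]
At the end, $E(P^k)\le\delta$ implies that all entries of $P^k$ are at most $2$. Lemma~\ref{lem:rigid} gives $P^k(q)\ge1/(4\kappa)$. The entries of $Z$ other than $Z(q)$ are nonnegative and sum to $1+\zeta$. Therefore
\[
\Phi(P^k)\le\zeta\log(4\kappa)+(1+\zeta)\log2\le\zeta\log(8\kappa)+1 .
\]
Combining the last three displays with \eqref{eq:regime} and \eqref{eq:Z}, we find
\[
k\theta^2\ge\frac{L-\log(8\kappa)}{4\kappa}-2md\log n-2\ge\frac L{4\kappa}-3md\log n\ge\frac L{8\kappa}.
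\]
As $\theta\le\Gamma\delta$, the first claim follows.

For $\varepsilon$ and $n$ in the stated range, the parameters \eqref{eq:param} satisfy \eqref{eq:regime}, and $L/\delta^2=256\,d\,\Cn^3\log n/\varepsilon^3$. The matching upper bound is Remark~\ref{rem:general}.
\end{proof}

\begin{remark}
The theorem covers every listing of the pattern, greedy and random selection rules, and batch versions of Greenkhorn. For Algorithm~\ref{alg:green}, take $n=\lceil7\log(1/\delta)\rceil$, so that $N$ is polylogarithmic in $1/\delta$. The lower bound then matches, up to the factor $N$, the general upper bound $O(NL/\delta^2)$. The latter follows from Lemma~\ref{lem:init} and the second claim of Lemma~\ref{lem:mass}, whose proof does not use acyclicity.
\end{remark}

\begin{remark}
Lifting does not help. The modification in \cite{DGK,LHJ} mixes each target with the uniform distribution, with weight $\delta/8$. Applied to \eqref{eq:instance} with $\eta=\delta/2$, it produces the same instance with another $\eta\le\delta$, to which Theorem~\ref{thm:lower} still applies.
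\end{remark}

The same instance shows that each ingredient of the $\varepsilon^{-2}$ analysis characterizes acyclicity.

\begin{corollary}\label{cor:equiv}
For any pattern $\cS$, the following are equivalent. In each statement, $c$ depends only on $\cS$, while $n$, $a$, $C$, $\gamma$ and $\delta$ are arbitrary.
\begin{itemize}
\item[\textup{(a)}] $\cS$ is acyclic.
\item[\textup{(b)}] There are dual solutions $f$ for the cost $C$ and $f^0$ for the zero cost with $\max_i\|f_i-f_i^0\|_\infty\le c\Cn$.
\item[\textup{(c)}] Every $P\ge0$ is within $\ell_1$-distance $cE(P)$ of $\Pi(a)$.
\item[\textup{(d)}] For some listing of $\cS$, Algorithm~\ref{alg:sink} with a standard initialization stops within $cL/\delta$ sweeps.
\end{itemize}
If $\cS$ is cyclic, the best constants in \textup{(b)} and \textup{(c)} for a given $n$ are $\Omega(e^{n/7})$.
\end{corollary}
\begin{proof}
Statement (a) implies the others by Lemma~\ref{lem:equi}, Lemma~\ref{lem:round} and Theorem~\ref{thm:sink}. Let $\cS$ be cyclic. Then (d) fails by Theorem~\ref{thm:lower}.

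For large $n$, take the instance \eqref{eq:instance} with $\delta=e^{-n/7}$ and with $\gamma$ small enough for \eqref{eq:regime}. The tensors $A^\pm=A\pm\frac12(Z-A)$ are positive probability tensors, and $A^+(q)=\eta n^{-d}\le\delta$. Their marginals are $a_i\mp\Delta_i$, where $\Delta_i=\frac12(a_i-Z_{S_i})$ and $\sum_i\|\Delta_i\|_1\le m\Gamma\delta/2$. Thus $E(A^+)\le m\Gamma\delta/2$. By Lemma~\ref{lem:rigid}, the distance from $A^+$ to $\Pi(a)$ is at least $1/(8\kappa)$. So the constant in (c) is at least $1/(4\kappa m\Gamma\delta)$.

For (b), let $V_C(a)$ be the value of \eqref{eq:ent}, and let $f$ and $f^0$ be any dual solutions for the targets $a$. On probability tensors, $H$ takes values in an interval of length $d\log n$. Weak duality for the targets $a\mp\Delta$, together with Lemma~\ref{lem:rigid}, gives
\begin{align*}
\sum_i\la f_i,\Delta_i\ra&\ge V_C(a)-V_C(a-\Delta)\ge\Big(\frac1{4\kappa}-\delta\Big)\Cn-\gamma d\log n,\\
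\sum_i\la f^0_i,\Delta_i\ra&\le V_0(a+\Delta)-V_0(a)\le\gamma d\log n .
\end{align*}
By \eqref{eq:regime}, the difference of the left sides is at least $\Cn/(8\kappa)$. Hence $\max_i\|f_i-f_i^0\|_\infty\ge\Cn/(4\kappa m\Gamma\delta)$.
\end{proof}

\section{Conclusion}
Equicontinuity holds uniformly in the size of the problem and in the targets exactly when the prescribed marginals form an acyclic hypergraph. The same condition decides the complexity of the Sinkhorn and Greenkhorn algorithms. With the usual parameters, the exponent of $1/\varepsilon$ is $2$ for acyclic patterns and $3$ for all others.

We have not optimized the dependence on $m$ and $d$. Theorem~\ref{thm:sink} assumes that a sweep follows the order \eqref{eq:rip}, and we do not know whether every fixed order achieves the same bound. The lower bound concerns exact updates at a fixed $\gamma$, so it does not cover annealing or overrelaxation.

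\appendix
\section{Supplementary Proofs for Lemmas~\ref{lem:init}, \ref{lem:sweep}, \ref{lem:tree}, and \ref{lem:round}}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
For $M=1/\|K\|_1$, we have $\|P^0\|_1=1$ and $\la Z,\log M\ra=-\log\|K\|_1\ge-d\log n$.

Now let $M=\prod_ia_i$. The map $x\mapsto(x_{S_1},\dots,x_{S_m})$ is injective, so $\|P^0\|_1\le\|M\|_1\le\prod_i\|a_i\|_1=1$. Since $\log a_i\le0$,
\[
\la Z,\log M\ra=\sum_i\la Z_{S_i},\log a_i\ra\ge2\sum_i\la a_i,\log a_i\ra\ge-2md\log n .
\]
In both cases, taking $Z=P^\star$ gives $T(P^0)\le-\la P^\star,\log P^0\ra\le L+2md\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Let $P=P^0,\dots,P^m=P'$ be the iterates of the sweep, and put $\delta_j=\|P^j-P^{j-1}\|_1=\|a_j-P^{j-1}_{S_j}\|_1$. Since $P^i_{S_i}=a_i$, we have $\|a_i-P_{S_i}\|_1\le\|P^i-P\|_1\le\sum_j\delta_j$. Hence $E(P)^2\le m^3\sum_j\delta_j^2$. By Pinsker's inequality and \eqref{eq:step}, $\sum_j\delta_j^2\le2(T(P)-T(P'))$.
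\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $V_i=S_1\cup\dots\cup S_i$.

(i) Write $M=\prod_iu_i$. For $i=m,\dots,2$ in turn, divide the current $i$-th factor by its sum over $x_{S_i\setminus R_i}$. Multiply this sum, which is a function of $x_{R_i}$, into an earlier factor whose set contains $R_i$. The result is a representation $M=\prod_iw_i$ in which $w_i$ sums to one over $x_{S_i\setminus R_i}$ for $i\ge2$. Summing out the variables in $S_m\setminus R_m$, $S_{m-1}\setminus R_{m-1}$, and so on, gives $M_{V_i}=\prod_{j\le i}w_j$. Thus $w_1=M_{S_1}$ and $M_{V_i}=M_{V_{i-1}}w_i$. Summing the latter identity over $x_{V_{i-1}\setminus R_i}$ gives $M_{S_i}=M_{R_i}w_i$. So $w_i=M_{[i]}$ for all $i$. By construction $w_i$ depends only on $u_i,\dots,u_m$, which proves the second claim.

(ii) Let $J^i=\prod_{j\le i}b_{[j]}$, a tensor on $[n]^{V_i}$. We show by induction that it has the marginals $b_1,\dots,b_i$. This is clear for $i=1$. For $i\ge2$, the induction hypothesis, \eqref{eq:rip} and consistency give $J^{i-1}_{R_i}=(b_i)_{R_i}$. In particular, $J^{i-1}$ vanishes wherever $(b_i)_{R_i}$ does. It follows that $J^i_{V_{i-1}}=J^{i-1}$ and $J^i_{S_i}=b_i$.
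\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We follow \cite{AWR}. Let $A\ge0$ have the marginals $a_i$. The tensors $b_i$ in Algorithm~\ref{alg:round} are nonnegative. They are also the marginals of $A-P'$, so they are pairwise consistent. By Lemma~\ref{lem:tree}(ii), $\widehat P\in\Pi(a)$.

Step $i$ of the loop removes mass at most $\|(P_{S_i}-a_i)_+\|_1$. The mass added at the end is
\[
\|a_1\|_1-\|P'\|_1\le\|P-P'\|_1+\|(a_1-P_{S_1})_+\|_1 .
\]
Therefore $\|\widehat P-P\|_1\le2\sum_i\|(P_{S_i}-a_i)_+\|_1+\|(a_1-P_{S_1})_+\|_1\le2E(P)$. This argument does not require $A$ to have total mass one.

Now let $P$ be a scaling with $E(P)\le1$, so that $\|P\|_1\le2$. Round a solution of \eqref{eq:LP} to the marginals of $P$. The result $\widetilde P$ satisfies $\la C,\widetilde P\ra\le\OPT+2\Cn E(P)$. The scaling $P$ is optimal for its own marginals, and $P$ and $\widetilde P$ have the same mass. Hence
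\[
\la C,P\ra\le\la C,\widetilde P\ra+\gamma\big(H(P)-H(\widetilde P)\big)\le\la C,\widetilde P\ra+\gamma\|P\|_1d\log n .
\]
Together with $\la C,\widehat P\ra\le\la C,P\ra+2\Cn E(P)$, this proves the lemma.
\end{proof}

\end{document}
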